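\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PA}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Globally Optimal Bilevel Learning of Convex Regularizers via Inexact Hypergradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularizers for imaging are commonly trained by bilevel optimization with approximate hypergradients. The usual theory drives the approximation error to zero and guarantees only stationarity. We show that a suitable inexactness yields global guarantees. Let the hypergradient be a difference quotient of two lower-level solves, one of them pulled towards the ground truth with weight $\epsilon$, and let $\Delta$ measure how much the Hessians of the data terms vary. For $\epsilon>\Delta$, the resulting objective satisfies a gradient-domination inequality against every convex regularizer. For a fixed forward operator and a sufficiently rich model, inexact stochastic gradient descent therefore approaches the globally optimal risk from any initialization, at an explicit last-iterate rate. For denoising, one convolutional model, of a size independent of the image size, is trained in this way to within any prescribed per-pixel error of all convex ridge regularizers and input-convex networks with given receptive field and derivative bounds. Exact hypergradients can stall on arbitrarily rich models. For inpainting the threshold is sharp: minimizing the inexact objective over all convex regularizers takes polynomial time if $\epsilon\ge\Delta$ and is NP-hard for every $\epsilon<\Delta$. The approximation factor obtained at the threshold is within a factor of ten of the best possible unless $\mathrm{P}=\mathrm{NP}$.
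\end{abstract}

\section{Introduction}

Variational methods recover an image from a measurement $y$ by minimizing the sum of a data term, such as $\frac12\|Ax-y\|^2$, and a regularizer $R$. Bilevel learning fits $R$ so that these minimizers are close to known ground truths \cite{CF}. Convex ridge regularizers (CRRs) \cite{CRR} and input-convex neural networks (ICNNs) \cite{ICNN} are popular models because they keep the reconstruction problem convex. The training problem, however, is nonconvex.

We study the stochastic bilevel problem
\begin{subequations}\label{eq:problem}
\begin{align}
\min_R\;& f(R):=\E_\omega[f_\omega(R)],\qquad f_\omega(R):=g_\omega(x^0_\omega(R)),\\
\text{s.t. }& x^0_\omega(R):=\arg\min_{x\in\R^n}\{D_\omega(x)+R(x)\}.
\end{align}
\end{subequations}
A sample $\omega$ consists of a $\mu$-strongly convex data term $D_\omega$ and a ground truth $x^*_\omega$, and $g_\omega(x)=\frac12\|x-x_\omega^*\|^2$. A \emph{regularizer} is a convex function $R:\R^n\to\R$. For a model $R_\theta$ we abbreviate $f(R_\theta)$ to $f(\theta)$, and similarly for other quantities.

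Salehi, Mukherjee, Roberts and Ehrhardt \cite{ISGD} analyze inexact stochastic gradient descent (ISGD) for this problem and show that $\|\nabla f\|$ reaches $\mathcal O(K^{-1/4})$ within $K$ steps. Such a bound does not say how good the learned regularizer is. In particular, when convex models are outperformed by nonconvex ones \cite{Hertrich}, it cannot tell us whether convexity or training is at fault. We ask when bilevel learning can find the \emph{best} convex regularizer. The answer depends on the accuracy of the hypergradient, which must not be too high.

\subsection{Related work}

Inexact stochastic hypergradients for imaging were developed in \cite{ISGD0,ISGD}, and variance reduction is studied in \cite{VR}. Recent sharp oracle complexities for stochastic bilevel optimization \cite{PY,Zhang} concern stationary points. The two-solve estimator that we use is not new: it appears as differentiation by perturbation \cite{Domke}, as equilibrium propagation \cite{SB}, and as the gradient of a value-function penalty \cite{Kwon}.

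Global results are scarce. The optimal quadratic regularizer has a closed form under independent additive noise \cite{Alberti}, and single-level majorizers of the bilevel loss are proposed in \cite{GM}. Closest in spirit, Xiao and Chen \cite{XC} observe that a penalized bilevel objective can have a better landscape than the nested one. They prove global convergence under Polyak--\L{}ojasiewicz conditions, which they verify for linear models.

Our starting point is Moreau's theorem that proximal maps form a convex set \cite{Moreau}, in the form of the proximal average \cite{BGLW}. For one forward operator and finitely many samples, smooth convex interpolation \cite{THG} already turns \eqref{eq:problem} into a convex program; compare \cite{Paty}. This does not address hypergradient methods or varying operators. The analysis of stochastic gradient descent under hidden convexity in \cite{FHH} assumes a convexifying change of variables with a Lipschitz inverse, which is not available here.

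We borrow four further ideas: the Moreau-envelope analysis of projected stochastic gradient descent \cite{DD}, the treatment of approximation error in policy gradient methods \cite{AKLM}, exponential weights as a measure of locality \cite{CT}, and the hardness of maximizing quadratics and norms over polytopes \cite{BR,Brieden}.

\subsection{Contributions}

Let $\Delta$ be the spread of the Hessians of the data terms (Assumption~\ref{as:data}) and put
\[
\kappa:=1+\Delta/\mu .
\]
This number does not involve the regularizer, and $\kappa=1$ for least squares with one forward operator.

We first prove a gradient-domination inequality for inexact hypergradients (Theorem~\ref{thm:dom}). It implies that ISGD reaches $\kappa$ times the optimal risk, up to an explicit term measuring the richness of the model (Theorem~\ref{thm:rate}). We then show that convolutional models make this term arbitrarily small, uniformly in the image size (Theorem~\ref{thm:conv}). To our knowledge, these are the first guarantees of global optimality for hypergradient training over general convex regularizers. They require neither realizability nor Lipschitz Hessians, and they fail for exact hypergradients (Proposition~\ref{prop:trap}). Finally, for inpainting we locate the exact accuracy at which learning turns from polynomial to NP-hard, and we show that its best polynomial-time approximation factor is of order $\kappa$ (Theorems~\ref{thm:poly} and~\ref{thm:hard}).

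\section{Proposed method}

For $\epsilon\ge0$, let $x^\epsilon_\omega(R)$ and $V^\epsilon_\omega(R)$ be the minimizer and the minimum of $D_\omega+R+\epsilon g_\omega$. For $\epsilon>0$ define the \emph{inexact loss}
\begin{equation}\label{eq:feps}
f^\epsilon_\omega(R):=\frac{V^\epsilon_\omega(R)-V^0_\omega(R)}{\epsilon}
=\min_x\Big\{g_\omega(x)+\frac{(D_\omega+R)(x)-V^0_\omega(R)}{\epsilon}\Big\},
\end{equation}
and $f^\epsilon:=\E_\omega f^\epsilon_\omega$. It admits inexact reconstructions $x$ and charges their suboptimality at price $1/\epsilon$. Its gradient is
\begin{equation}\label{eq:grad}
\nabla f^\epsilon_\omega(\theta)=\frac{\nabla_\theta R_\theta(x^\epsilon_\omega)-\nabla_\theta R_\theta(x^0_\omega)}{\epsilon}.
\end{equation}
If the lower level has Lipschitz second derivatives, \eqref{eq:grad} differs from the hypergradient by $\mathcal O(\epsilon)$ \cite{Kwon}. Algorithm~\ref{alg} is thus a projected instance of ISGD with a particular error. Our results use the form of this error as well as its size.

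\begin{algorithm}
\caption{ISGD with two-solve hypergradients}\label{alg}
\begin{algorithmic}[1]
\State Input: compact convex $\Theta\subset\R^d$, $\theta^0\in\Theta$, inexactness $\epsilon$, solver tolerance $\tau$, step size $\alpha$.
\For{$k=0,\dots,K-1$}
\State Draw a mini-batch of samples $\omega$.
\State For each, compute $x^0_\omega(\theta^k)$ and $x^\epsilon_\omega(\theta^k)$ to within distance $\tau$.
\State Let $z^k$ be the batch average of \eqref{eq:grad} at the computed points.
\State $\theta^{k+1}=\operatorname{proj}_\Theta(\theta^k-\alpha z^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

\emph{Sampling model.} Samples are drawn independently from the distribution in \eqref{eq:problem}, which may be a finite training set or a population. The batch size is arbitrary. Proofs are collected in the supplementary material.

\emph{Notation.} A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz, and $\|u\|_P^2:=u^\top Pu$.

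\begin{assumption}\label{as:data}
Each $D_\omega$ is twice continuously differentiable. There are a symmetric matrix $P$ and constants $\mu,L>0$ and $\Delta\ge0$ such that, for all $\omega$ and $x$,
\[
\nabla^2D_\omega(x)\succeq\mu I,\qquad P-\Delta I\preceq\nabla^2D_\omega(x)\preceq P\preceq LI .
\]
\end{assumption}

The main example is
\begin{equation}\label{eq:ls}
D_\omega(x)=\tfrac12\|A_\omega x-y_\omega\|^2+\tfrac\xi2\|x\|^2 .
\end{equation}
If all samples share the operator $A$, take $P=A^\top A+\xi I$ and $\Delta=0$. If the $A_\omega$ are varying inpainting masks, take $P=(1+\xi)I$, $\mu=\xi$ and $\Delta=1$.

\subsection{From inexactness to global structure}

The first lemma bounds the price of inexactness.

\begin{lemma}\label{lem:sandwich}
Under Assumption~\ref{as:data}, every regularizer satisfies
\[
0\le f^\epsilon_\omega\le f_\omega\le(1+\epsilon/\mu)f^\epsilon_\omega,\qquad
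\|x^\epsilon_\omega-x^0_\omega\|\le\frac\epsilon\mu\|x^0_\omega-x^*_\omega\| .
\]
\end{lemma}

\paragraph*{Proof strategy}
The loss need not decrease on the segment from $R$ to a better regularizer $S$. We aim instead at their \emph{proximal average}
\begin{equation}\label{eq:pa}
\PA_t(R,S)(x):=\min_{(1-t)x_0+tx_1=x}\Big\{(1-t)R(x_0)+tS(x_1)+\frac{t(1-t)}2\|x_0-x_1\|_P^2\Big\},\qquad 0<t<1 .
\end{equation}
Under this operation $V^0_\omega$ is concave, and $V^\epsilon_\omega$ is convex once $\epsilon\ge\Delta$. Hence $f^\epsilon_\omega$ is convex. A gradient method only sees straight segments, so we also need to leave this curved geometry. The surplus curvature $\epsilon-\Delta$ pays for doing so.

\begin{theorem}[Gradient domination]\label{thm:dom}
Let Assumption~\ref{as:data} hold, let $R,S$ be regularizers, and let $\omega$ be any sample.
\begin{enumerate}
\item[(i)] If $\epsilon\ge\Delta$ and $\epsilon>0$, then $f^\epsilon_\omega(\PA_t(R,S))\le(1-t)f^\epsilon_\omega(R)+tf^\epsilon_\omega(S)$ for all $t\in(0,1)$.
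\item[(ii)] Let $\epsilon>\Delta$, let $R$ be $\beta$-smooth, and put
\begin{equation}\label{eq:t}
t:=\frac{\epsilon-\Delta}{\epsilon+L+\beta},\qquad U:=\PA_t(R,S)-R .
\end{equation}
Then
\begin{equation}\label{eq:dom}
\frac{U(x^\epsilon_\omega(R))-U(x^0_\omega(R))}{\epsilon}\le-t\,\big(f^\epsilon_\omega(R)-f^\epsilon_\omega(S)\big).
\end{equation}
\end{enumerate}
\end{theorem}

The left side of \eqref{eq:dom} is the derivative of $f^\epsilon_\omega$ in the direction $U$, and $U$ does not depend on the sample. So $f^\epsilon$ has no spurious stationary point on any convex class of $\beta$-smooth regularizers that is closed under $\PA_t$. The class of all $\beta$-smooth regularizers is an example.

\subsection{Global convergence rates}

We now fix a model and an arbitrary competitor $S$, which need not belong to the model.

\begin{assumption}\label{as:model}
The set $\Theta$ has diameter at most $\Omega$, and each $R_\theta$ is convex and $\beta$-smooth. A convex set $\X$ contains all $x^\epsilon_\omega(\theta)$, $\epsilon\ge0$, and $\|x^0_\omega(\theta)-x^*_\omega\|\le r$. For $x$ within distance $1$ of $\X$, the gradient $\nabla_\theta R_\theta(x)$ exists and is $B$-Lipschitz in $x$ and $B'$-Lipschitz in $\theta$.
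\end{assumption}

\begin{assumption}[Richness]\label{as:rich}
For all $\theta\in\Theta$ and $t\in(0,1)$ there is $\theta'\in\Theta$ such that
$\PA_t(R_\theta,S)-R_\theta-\langle\nabla_\theta R_\theta,\theta'-\theta\rangle$ is $\delta$-Lipschitz on $\X$.
\end{assumption}

Assumption~\ref{as:rich} is about approximation only and does not refer to the loss. If $R_\theta$ is affine in $\theta$, it asks that the model approximate the gradients of these proximal averages to within $\delta$. For the quadratic forms $\frac12x^\top\theta x$ with $0\preceq\theta\preceq\beta I$, and $S$ among them, $\delta=0$. Convolutional models are treated in Section~\ref{sec:conv}.

\begin{theorem}[Global convergence]\label{thm:rate}
Let Assumptions~\ref{as:data}--\ref{as:rich} hold, let $\epsilon>\Delta$ and $\tau\le1$, and take $t$ from \eqref{eq:t}. For any $\Lambda\ge2(B'+B^2/\mu)/\epsilon$, put
\[
b:=2B\tau/\epsilon,\qquad Z:=Br/\mu+b,\qquad \nu:=\sqrt{b^2+\Lambda\alpha Z^2}.
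\]
Then, for every initialization, the last iterate of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
\E f(\theta^K)\le\Big(1+\frac\epsilon\mu\Big)\Big[f(S)+\frac{r\delta}{\mu t}+\frac{9\Omega^2}{t^2\alpha K}+\frac{3\Omega\nu}{t}+\alpha\nu^2+\frac{Z^2}{4\Lambda}\Big].
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:data}--\ref{as:rich} hold.
\begin{enumerate}
\item[(i)] If $0<\delta\le1$, the choice $\epsilon=\Delta+\sqrt\delta$, $\alpha=K^{-3/4}$, $\tau=K^{-1/4}$ gives
\[
\E f(\theta^K)\le\kappa f(S)+C_0\sqrt\delta+\mathcal O(K^{-1/4}),
\]
where $C_0$ depends only on $\mu,L,\Delta,\beta,r$.
\item[(ii)] If $\delta=0$, the choice $\epsilon=\Delta+K^{-1/8}$, $\alpha=K^{-5/8}$, $\tau=K^{-3/8}$ gives
$\E f(\theta^K)\le\kappa f(S)+\mathcal O(K^{-1/8})$.
\end{enumerate}
The implied constants depend only on the scalar constants in the assumptions.
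\end{corollary}

\begin{proof}
Since $f(\theta)\le r^2/2$, we may assume $f(S)\le r^2/2$. For (i), take $\Lambda$ of order $K^{1/4}$. Then $\nu=\mathcal O(K^{-1/4})$ and $\delta/t=(\epsilon+L+\beta)\sqrt\delta$. For (ii), take $\Lambda=2(B'+B^2/\mu)K^{1/8}$. Then $\nu=\mathcal O(K^{-1/4})$ and $1/t=\mathcal O(K^{1/8})$. Substitute in \eqref{eq:rate}.
\end{proof}

\paragraph*{Interpretation and choice of parameters}
The two sources of inexactness play different roles. The solver tolerance $\tau$ should shrink as the budget grows. The inexactness $\epsilon$ should stay at $\Delta+\sqrt\delta$, a level set by the operators and the model. The next result shows that some positive level is needed even for denoising.

\begin{proposition}[Exact hypergradients can stall]\label{prop:trap}
Let $n=1$, $\beta>0$ and $D_\omega(x)=\frac12(x-y_\omega)^2$. Let $(y,x^*)=(-1,-2)$ with probability $1/(\beta+2)$ and $(y,x^*)=(1,2)$ otherwise. The competitor $S(x)=-x$ has $f(S)=2/(\beta+2)$. For every $\delta\in(0,1]$ there is a model of $C^\infty$ regularizers, linear in $\theta$ and satisfying Assumptions~\ref{as:model} and~\ref{as:rich} with $r=2$, on which $f$ has a strict local minimizer $\theta^\circ$ with $f(\theta^\circ)\ge1/3$. Projected descent from $\theta^\circ$ with sufficiently accurate estimates of $\nabla f$ never moves.
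\end{proposition}

From the same point, Algorithm~\ref{alg} reaches $2/(\beta+2)+C_0\sqrt\delta$ as $K\to\infty$. Taking $\beta$ large and then $\delta$ small makes the ratio of the two losses arbitrarily large.

\subsection{Total computational complexity}

Each sample in Algorithm~\ref{alg} costs $\mathcal O(\sqrt{(L+\beta)/\mu})$ accelerated gradient iterations, up to a logarithmic factor, and no linear system is solved. The constants $B$ and $\Omega$ do grow with the model. On a finite training set this dependence, and Assumption~\ref{as:rich}, can be avoided by minimizing $f^\epsilon$ directly.

\begin{theorem}[Polynomial time]\label{thm:poly}
Consider $m$ equally weighted samples with quadratic data terms satisfying Assumption~\ref{as:data}, and let $\epsilon\ge\Delta$, $\epsilon>0$. Suppose that the data, $P$, $\Delta$ and $\epsilon$ are rational. In time polynomial in the input length and $\log(1/\eta)$, one can compute a maximum $R$ of $m$ affine functions with
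\[
f^\epsilon(R)\le\inf_Sf^\epsilon(S)+\eta ,
\]
where $S$ ranges over all regularizers. Consequently, a regularizer with $f(R)\le\kappa\inf_Sf(S)+\eta$ can be computed in polynomial time.
\end{theorem}

\section{Denoising and inpainting}

\subsection{Convolutional regularizers}\label{sec:conv}

Consider periodic $N\times N$ images, so that $n=N^2$, with the maximum metric on pixels. The data term is either denoising, $\frac12\|x-y\|^2$, with $\kappa=1$, or inpainting \eqref{eq:ls} with arbitrary masks and a fixed $\xi>0$, with $\kappa=1+1/\xi$.

Let $\mathcal S(w,\beta,G)$ be the class of translation-invariant $\beta$-smooth regularizers $S$ such that $\|\nabla S\|_\infty\le G$ and each partial derivative $\partial_pS$ depends only on the pixels within distance $w$ of $p$. Up to periodic padding, the CRRs and convolutional ICNNs of \cite{ISGD} belong to such classes. The number of channels is not restricted.

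\begin{theorem}\label{thm:conv}
Fix $w,\beta,G,\eta>0$. There are a patch size $\ell$, convex functions $\psi_1,\dots,\psi_d$ on $\R^{\ell\times\ell}$, and constants $\epsilon,C$ with the following property. Let $\Theta$ be the probability simplex and
\begin{equation}\label{eq:cnn}
R_\theta(x)=\frac1{\ell^2}\sum_{W}\sum_{j=1}^d\theta_j\psi_j(x_W),
\end{equation}
where $W$ runs over all $\ell\times\ell$ patches. For every $N\ge2\ell$, every distribution with $\|x^*\|_\infty,\|y\|_\infty\le1$, and every initialization, Algorithm~\ref{alg} with $\alpha=K^{-3/4}/n$ and $\tau=\sqrt n\,K^{-1/4}$ satisfies
\[
\frac{\E f(\theta^K)}{n}\le\kappa\inf_{S\in\mathcal S(w,\beta,G)}\frac{f(S)}{n}+\eta+CK^{-1/4}.
\]
\end{theorem}

For denoising, the trained model is thus nearly as good per pixel as the best CRR or ICNN in the class. The numbers of parameters and of training steps do not depend on the image size.

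The obstacle in the proof is that proximal averaging destroys finite receptive fields. We construct a class of approximately local regularizers that is closed under both ordinary and proximal averages. The width $d$ comes from a compactness argument and is far larger than those used in practice. The theorem does not assert that a given small network is trained to its own optimum.

\subsection{A sharp threshold for inpainting}

For varying masks $\Delta=1$, and the factor $\kappa=1+1/\xi$ is large when $\xi$ is small. In the worst case, the condition $\epsilon\ge\Delta$ cannot be relaxed at all, and $\kappa$ can be improved by at most a constant factor.

\begin{theorem}\label{thm:hard}
Fix a rational $\xi>0$, and consider finite training sets with data terms \eqref{eq:ls} that use only two inpainting masks. Let $R$ range over all regularizers.
\begin{enumerate}
\item[(i)] For every fixed rational $\epsilon\in(0,1)$, it is NP-hard to compute $\inf_Rf^\epsilon(R)$ to inverse-polynomial additive error.
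\item[(ii)] It is NP-hard to approximate $\inf_Rf(R)$ within any fixed factor smaller than
\[
\rho:=1+\frac{\sqrt{2\kappa^2+2}-\kappa-1}{4}>\max\Big\{1,\frac\kappa{10}\Big\},
\]
even if an inverse-polynomial additive error is allowed.
\end{enumerate}
\end{theorem}

The hardness is not caused by an architecture. It applies to every polynomial-time method that returns a convex regularizer whose training loss can be evaluated in polynomial time.

\section{Conclusion and Future Work}

Inexact hypergradients are usually chosen to save computation. We showed that the two-solve hypergradient also removes spurious stationary points from rich classes of convex regularizers, as soon as its inexactness exceeds the variation among the data terms. With one forward operator this leads to global optimality. With varying masks it leads to an approximation factor of the best possible order.

This study is theoretical, and we have not measured $\delta$ for networks of practical size. Bounding it for CRRs and ICNNs of moderate width is the main open problem. We also do not know the optimal exponents in Corollary~\ref{cor:rate}, the exact approximation threshold between $\rho$ and $\kappa$, or whether random masks are easier than worst-case ones.

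\section*{Supplementary material}
\appendices

\section{Proofs of Lemma~\ref{lem:sandwich} and Theorem~\ref{thm:dom}}

We omit the index $\omega$ in this appendix.

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Taking $x=x^0$ in \eqref{eq:feps} gives $f^\epsilon\le f$. Strong convexity gives
\[
f^\epsilon\ge\min_x\Big\{\frac12\|x-x^*\|^2+\frac{\mu}{2\epsilon}\|x-x^0\|^2\Big\}=\frac{\mu}{\mu+\epsilon}\,f .
\]
The $\mu$-strongly convex function $D+R+\epsilon g$ has the subgradient $\epsilon(x^0-x^*)$ at $x^0$ and is minimized at $x^\epsilon$. This gives the last bound.
\end{proof}

We next record standard properties of the proximal average; compare \cite{BGLW}.

\begin{lemma}\label{lem:pa}
The function $R_t:=\PA_t(R,S)$ is a regularizer. If $R$ and $S$ are $\beta$-smooth, so is $R_t$, and the minimizers $x_0,x_1$ in \eqref{eq:pa} satisfy
\begin{gather}
\nabla R_t(x)=(1-t)\nabla R(x_0)+t\nabla S(x_1),\label{eq:pagrad}\\
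\nabla R_t(x)+Px=\nabla R(x_0)+Px_0=\nabla S(x_1)+Px_1 .\label{eq:pagraph}
\end{gather}
\end{lemma}

\begin{proof}
With $u=x_1-x_0$ we have $R_t(x)=\min_uF(x,u)$, where
\[
F(x,u)=(1-t)R(x-tu)+tS(x+(1-t)u)+\tfrac{t(1-t)}2\|u\|_P^2 .
\]
The function $F$ is jointly convex and strongly convex in $u$. So the minimum is attained and $R_t$ is convex. In the smooth case, $\frac\beta2\|x\|^2-R_t(x)$ is a supremum of convex functions, so $R_t$ is $\beta$-smooth. For the optimal $u$, the function $F(\cdot,u)$ touches $R_t$ from above at $x$, which gives \eqref{eq:pagrad}. The condition $\nabla_uF=0$ is the second equality in \eqref{eq:pagraph}, and the first follows by averaging.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Write $R_t=\PA_t(R,S)$ and $x=(1-t)x_0+tx_1$. Since $\nabla^2D\preceq P$,
\[
D(x)+\tfrac{t(1-t)}2\|x_0-x_1\|_P^2\ge(1-t)D(x_0)+tD(x_1).
\]
Applying this to the minimizers in \eqref{eq:pa} yields
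\begin{equation}\label{eq:lower}
(D+R_t)(x)\ge(1-t)V^0(R)+tV^0(S)\qquad\text{for all }x .
\end{equation}
The function $D^\epsilon:=D+\epsilon g$ satisfies $\nabla^2D^\epsilon\succeq P+(\epsilon-\Delta)I$. Hence, for \emph{every} decomposition of $x$,
\begin{equation}\label{eq:upper}
(D^\epsilon+R_t)(x)\le(1-t)(D^\epsilon+R)(x_0)+t(D^\epsilon+S)(x_1)-\tfrac{t(1-t)}2(\epsilon-\Delta)\|x_0-x_1\|^2 .
\end{equation}

(i) Taking $x_0=x^\epsilon(R)$ and $x_1=x^\epsilon(S)$ in \eqref{eq:upper} gives $V^\epsilon(R_t)\le(1-t)V^\epsilon(R)+tV^\epsilon(S)$. By \eqref{eq:lower}, $V^0$ satisfies the reverse inequality. Subtract and divide by $\epsilon$.

(ii) Now take $x=x^\epsilon(R)$ and $x_1=x^\epsilon(S)$, and extrapolate: $x_0:=(x-tx_1)/(1-t)$. Then $x_0-x=t(x_0-x_1)$. The function $D^\epsilon+R$ is $(\epsilon+L+\beta)$-smooth and minimal at $x$, so
\[
(D^\epsilon+R)(x_0)\le V^\epsilon(R)+\tfrac{\epsilon+L+\beta}2\,t^2\|x_0-x_1\|^2
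=V^\epsilon(R)+\tfrac t2(\epsilon-\Delta)\|x_0-x_1\|^2 .
\]
When this is inserted in \eqref{eq:upper}, the quadratic terms cancel. Subtracting $(D^\epsilon+R)(x)=V^\epsilon(R)$ leaves
\[
U(x^\epsilon(R))\le t\,\big(V^\epsilon(S)-V^\epsilon(R)\big).
\]
Inequality \eqref{eq:lower} at the point $x^0(R)$ gives $U(x^0(R))\ge t\,(V^0(S)-V^0(R))$. Subtract and divide by $\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

\emph{Regularity.} By Assumption~\ref{as:model}, $R_{\theta'}-R_\theta$ is $B\|\theta-\theta'\|$-Lipschitz on $\X$. Let $x=x^\epsilon_\omega(\theta)$ and $x'=x^\epsilon_\omega(\theta')$. Adding the two quadratic growth inequalities gives
\[
\mu\|x-x'\|^2\le(R_{\theta'}-R_\theta)(x)-(R_{\theta'}-R_\theta)(x')\le B\|\theta-\theta'\|\,\|x-x'\| .
\]
So $x^\epsilon_\omega$, and likewise $x^0_\omega$, is $B/\mu$-Lipschitz in $\theta$. Danskin's theorem gives \eqref{eq:grad}, and $\nabla f^\epsilon$ is $\Lambda$-Lipschitz. Lemma~\ref{lem:sandwich} gives $\|\nabla f^\epsilon_\omega\|\le Br/\mu$. The solver errors change \eqref{eq:grad} by at most $b$. With $\E_k$ denoting expectation given the past,
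\begin{equation}\label{eq:oracle}
\|z^k\|\le Z,\qquad\|\E_kz^k-\nabla f^\epsilon(\theta^k)\|\le b .
\end{equation}

\emph{Domination in the parameters.} Put $f_\star:=f^\epsilon(S)+r\delta/(\mu t)$. Given $\theta$, take $\theta'$ from Assumption~\ref{as:rich}. By Lemma~\ref{lem:sandwich}, replacing $U$ by $\langle\nabla_\theta R_\theta,\theta'-\theta\rangle$ changes the left side of \eqref{eq:dom} by at most $\delta r/\mu$. Averaging over $\omega$,
\begin{equation}\label{eq:pl}
t\,(f^\epsilon(\theta)-f_\star)\le\max_{\theta'\in\Theta}\langle\nabla f^\epsilon(\theta),\theta-\theta'\rangle\qquad\text{for all }\theta\in\Theta .
\end{equation}

\emph{One step.} Let $\varphi(\theta):=\min_{u\in\Theta}\{f^\epsilon(u)+\Lambda\|u-\theta\|^2\}$. Let $\bar\theta$ be the minimizer for $\theta=\theta^k$, and put $d_k:=\|\theta^k-\bar\theta\|\le\Omega$. Optimality of $\bar\theta$ means
\begin{equation}\label{eq:opt}
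\langle\nabla f^\epsilon(\bar\theta)+2\Lambda(\bar\theta-\theta^k),\theta'-\bar\theta\rangle\ge0\qquad\text{for all }\theta'\in\Theta .
\end{equation}
Together with \eqref{eq:pl} at $\bar\theta$, this gives
\begin{equation}\label{eq:env}
\varphi(\theta^k)-f_\star\le\frac{2\Lambda d_k\Omega}{t}+\Lambda d_k^2\le\frac{\Lambda d_k}{c},\qquad c:=\frac{t}{3\Omega}.
\end{equation}
Taking $\theta'=\theta^k$ in \eqref{eq:opt} and using smoothness gives $\langle\nabla f^\epsilon(\theta^k),\theta^k-\bar\theta\rangle\ge\Lambda d_k^2$. The projection is nonexpansive, so $\varphi(\theta^{k+1})\le f^\epsilon(\bar\theta)+\Lambda\|\theta^k-\alpha z^k-\bar\theta\|^2$. With \eqref{eq:oracle},
\[
\E_k\varphi(\theta^{k+1})\le\varphi(\theta^k)-2\alpha(\Lambda d_k)^2+2\alpha\Lambda d_kb+\Lambda\alpha^2Z^2
\le\varphi(\theta^k)-\alpha(\Lambda d_k)^2+\alpha\nu^2 .
\]
By \eqref{eq:env} and Jensen's inequality, $a_k:=\E\varphi(\theta^k)-f_\star$ satisfies
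\[
a_{k+1}\le a_k-\alpha c^2\max\{a_k,0\}^2+\alpha\nu^2 .
\]

\emph{The recursion.} Suppose that $a_j\le\nu/c$ for some $j\le K$, and take the last such $j$. If $j<K$, then $a_{j+1}\le\nu/c+\alpha\nu^2$, and the sequence does not increase from $j+1$ to $K$. In either case $a_K\le\nu/c+\alpha\nu^2$. If there is no such $j$, the numbers $u_k:=a_k-\nu/c$ are positive and $u_{k+1}\le u_k-\alpha c^2u_k^2$. Then $1/u_{k+1}\ge1/u_k+\alpha c^2$, so $u_K\le1/(\alpha c^2K)$. Therefore
\[
a_K\le\frac\nu c+\alpha\nu^2+\frac1{\alpha c^2K}.
\]
Since $f^\epsilon$ is $Z$-Lipschitz, $f^\epsilon\le\varphi+Z^2/(4\Lambda)$ on $\Theta$. Applying Lemma~\ref{lem:sandwich} to $R_{\theta^K}$ and to $S$ gives \eqref{eq:rate}. \qed

\section{Proof of Proposition~\ref{prop:trap}}

The regularizer $S$ reconstructs $y+1$, which gives the value of $f(S)$. Let $\mathcal C$ be the class of $1$-Lipschitz $\beta$-smooth regularizers on $\R$. It is convex, contains $S$, and is closed under $\PA_t$ by Lemma~\ref{lem:pa}. For its members we may take $\X=[-2,2]$ and $r=2$.

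By the Arzel\`a--Ascoli theorem there are $S_1,\dots,S_d\in\mathcal C$ whose derivatives form a $\delta$-net, in the uniform norm on $\X$, for the derivatives of all members of $\mathcal C$. They can be chosen $C^\infty$ and strictly convex: start from a finer net, mollify, and mix with a small multiple of one strictly convex $C^\infty$ member. For $0<\sigma\le1/\beta$, add the log-cosh unit
\[
S_0(x)=\beta\sigma^2\log\cosh\frac{x-1}{\sigma}\in\mathcal C .
\]
The model $R_\theta=\sum_{j=0}^d\theta_jS_j$ on the simplex satisfies Assumptions~\ref{as:model} and~\ref{as:rich}.

Let $\theta^\circ$ be the vertex with $R_{\theta^\circ}=S_0$. The sample $(1,2)$ has $x^0=1$ and $S_0''(x^0)=\beta$. As $\sigma\to0$, the other sample has $x^0\to-1$ and $S_0''(x^0)\to0$. So $f(\theta^\circ)\to1/2$. By implicit differentiation, the derivative of $f$ along the edge to vertex $j$ is
\[
-\E\Big[\frac{x^0-x^*}{1+S_0''(x^0)}\,(S_j'-S_0')(x^0)\Big]\;\longrightarrow\;\frac{S_j'(1)-S_j'(-1)}{\beta+2}>0 .
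\]
For small $\sigma$ all $d$ edge derivatives are positive, so $\theta^\circ$ is a strict local minimizer. Every $z$ close enough to $\nabla f(\theta^\circ)$ also has positive inner products with the edges. Hence $\operatorname{proj}_\Theta(\theta^\circ-\alpha z)=\theta^\circ$ for all $\alpha>0$. \qed

\section{Proof of Theorem~\ref{thm:poly}}

Let $Q_i=\nabla^2D_i$, and let $D_i^*$ be the convex conjugate of $D_i$. For $x_i,s_i\in\R^n$ and $c_i\in\R$, define
\[
J:=\sum_{i=1}^m\Big[\epsilon g_i(x_i)+D_i(x_i)+\max_j\{\langle s_j,x_i\rangle-c_j\}+D_i^*(-s_i)+c_i\Big].
\]

\emph{Equivalence.} Given the variables, let $R=\max_j\{\langle s_j,\cdot\rangle-c_j\}$. The first three terms of the $i$th summand add up to at least $V_i^\epsilon(R)$. Since $R\ge\langle s_i,\cdot\rangle-c_i$, the last two add up to at least $-V_i^0(R)$. So $m\epsilon f^\epsilon(R)\le J$.

Conversely, given any regularizer $S$, take $x_i=x_i^\epsilon(S)$, $s_i=-\nabla D_i(x_i^0(S))$ and $c_i=\langle s_i,x_i^0(S)\rangle-S(x_i^0(S))$. The functions $\langle s_j,\cdot\rangle-c_j$ are minorants of $S$, and $D_i^*(-s_i)+c_i=-V_i^0(S)$. So $J\le m\epsilon f^\epsilon(S)$. It therefore suffices to minimize $J$.

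\emph{Convexity.} Substitute $c_j=u_j-\frac12\|s_j\|_{P^{-1}}^2$. The $i$th summand becomes
\[
\Big[\epsilon g_i(x_i)+D_i(x_i)-\tfrac12\|x_i\|_P^2\Big]
+\Big[D_i^*(-s_i)-\tfrac12\|s_i\|_{P^{-1}}^2\Big]
+\max_j\Big\{\tfrac12\|Px_i+s_j\|_{P^{-1}}^2+u_i-u_j\Big\}.
\]
This is convex in $(x,s,u)$, because $\epsilon I+Q_i\succeq P$ and $Q_i^{-1}\succeq P^{-1}$.

\emph{Running time.} We may fix $u_1=0$. Taking $j=i$ shows that the $i$th summand is at least $\epsilon g_i(x_i)+\frac12\|s_i+\nabla D_i(x_i)\|^2_{Q_i^{-1}}\ge0$. On the set $\{J\le J(0)\}$ this bounds the $x_i$ and $s_i$, and then all differences $u_i-u_j$, by numbers of polynomial bit length. Values and subgradients of $J$ are exactly computable. The ellipsoid method \cite{GLS} therefore minimizes $J$ to additive error $m\epsilon\eta$ in the stated time.

The last claim follows from Lemma~\ref{lem:sandwich}. Take $\epsilon=\Delta$ if $\Delta>0$, and otherwise a sufficiently small $\epsilon$ of polynomial bit length. \qed

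\section{Proof of Theorem~\ref{thm:conv}}

For both data terms $P=LI$. Put $M:=L+\beta/2$, and choose $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
(2w+1)^2\beta\,(e^{\gamma w}-1)\le L .
\end{equation}
A \emph{weight} is a $\gamma$-Lipschitz function $\phi$ on the pixels, and $\|u\|_\phi^2:=\sum_pe^{2\phi_p}u_p^2$. Let $\mathcal Q$ be the class of translation-invariant $\beta$-smooth regularizers with $\|\nabla R\|_\infty\le G$ and
\begin{equation}\label{eq:local}
\big\|\nabla R(x)-\nabla R(x')-\tfrac\beta2(x-x')\big\|_\phi\le M\|x-x'\|_\phi\qquad\text{for all }x,x'\text{ and all weights }\phi .
\end{equation}
The class $\mathcal Q$ is convex.

\emph{Step 1: $\mathcal S(w,\beta,G)\subset\mathcal Q$.} By mollification it suffices to check \eqref{eq:local} for twice continuously differentiable $S$. Then $\nabla S(x)-\nabla S(x')=H(x-x')$ for an averaged Hessian $H$ with $0\preceq H\preceq\beta I$. The entry $H_{pq}$ vanishes if $p$ and $q$ are more than $w$ apart. Regard $e^\phi$ as a diagonal matrix. By \eqref{eq:gamma}, the absolute row and column sums of $e^\phi He^{-\phi}-H$ are at most $L$, and so is its norm. Hence $\|e^\phi(H-\frac\beta2I)e^{-\phi}\|\le M$.

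\emph{Step 2: $\mathcal Q$ is closed under $\PA_t$.} Translation invariance is clear from \eqref{eq:pa}. Smoothness and the gradient bound follow from Lemma~\ref{lem:pa}. With $u=x-x'$ and $v=\nabla R(x)-\nabla R(x')+Lu$, condition \eqref{eq:local} reads $\|v-Mu\|_\phi\le M\|u\|_\phi$, that is,
\begin{equation}\label{eq:coco}
\|v\|_\phi^2\le2M\langle v,u\rangle_\phi .
\end{equation}
Let $(u,v)$ be this pair for $\PA_t(R,S)$, and decompose $x$ and $x'$ optimally in \eqref{eq:pa}. By \eqref{eq:pagraph}, the pairs for $R$ at $x_0,x_0'$ and for $S$ at $x_1,x_1'$ are $(u_0,v)$ and $(u_1,v)$, with the \emph{same} $v$ and with $u=(1-t)u_0+tu_1$. For fixed $v$, inequality \eqref{eq:coco} is linear in $u$, so it passes to the average.

\emph{Step 3: decay.} Let $a:=1+G/\mu$ and $R\in\mathcal Q$. Suppose that $\|x-x'\|_\infty\le a$ and that $x,x'$ agree within distance $j$ of $p$. At most $8i$ pixels have distance $i\ge1$ from $p$. So \eqref{eq:local} with $\phi=-\gamma\operatorname{dist}(\cdot,p)$ gives
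\begin{equation}\label{eq:decay}
|\partial_pR(x)-\partial_pR(x')|\le\zeta_j:=Ma\Big(\sum_{i>j}8i\,e^{-2\gamma i}\Big)^{1/2}.
\end{equation}
The numbers $\zeta_j$ do not depend on $N$ and tend to zero.

\emph{Step 4: patch functions.} Let $\Psi_\ell$ be the class of convex $\beta$-smooth functions $\psi$ on $\R^{\ell\times\ell}$ that satisfy $\|\nabla\psi\|_\infty\le G$ and \eqref{eq:local} for all weights on the patch. It does not depend on $N$. For $N\ge2\ell$, patches embed isometrically in the periodic grid.

For $\psi\in\Psi_\ell$, put $R^\psi(x):=\ell^{-2}\sum_W\psi(x_W)$. Every pixel lies in exactly $\ell^2$ patches. By Jensen's inequality, the square of the left side of \eqref{eq:local} for $R^\psi$ is at most
\[
\ell^{-2}\sum_WM^2\|(x-x')_W\|_\phi^2=M^2\|x-x'\|_\phi^2 .
\]
The same averaging gives $\beta$-smoothness and the gradient bound. Thus $R^\psi\in\mathcal Q$.

Conversely, for $R\in\mathcal Q$, let $\psi_R$ be the restriction of $R$ to images that vanish outside one patch. Weights on the patch extend to weights on the grid, so $\psi_R\in\Psi_\ell$. By translation invariance,
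\[
\partial_pR^{\psi_R}(x)=\ell^{-2}\sum_{W\ni p}\partial_pR(\mathbf 1_Wx).
\]
All but a fraction $4j/\ell$ of the patches containing $p$ contain every pixel within distance $j$ of $p$. So, on $\X:=[-a,a]^n$, \eqref{eq:decay} gives
\[
\|\nabla R^{\psi_R}-\nabla R\|_\infty\le\zeta_j+8Gj/\ell .
\]
Given $\delta\in(0,1]$, choose $j$ and then $\ell$ to make this at most $\delta/2$. By the Arzel\`a--Ascoli theorem, there are $\psi_1,\dots,\psi_d\in\Psi_\ell$ whose gradients form a $\delta/2$-net for those of $\Psi_\ell$, uniformly on $[-a,a]^{\ell\times\ell}$. The model \eqref{eq:cnn} then lies in $\mathcal Q$, and it approximates the gradient of every member of $\mathcal Q$ to within $\delta$ at each pixel, on $\X$. By Steps 1 and 2, this includes $\PA_t(R_\theta,S)$ for every $S\in\mathcal S(w,\beta,G)$.

\emph{Step 5: conclusion.} Let $o_p\in\{0,1\}$ indicate whether pixel $p$ is observed; for denoising, $o_p=1$ and $\xi=0$. The optimality condition
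\[
(o_p+\xi+\epsilon)\,x^\epsilon_p=o_py_p+\epsilon x_p^*-\partial_pR_\theta(x^\epsilon)
\]
shows that $x^\epsilon\in\X$ for all $\epsilon\ge0$.

Now use the inner product $n^{-1}\sum_px_px_p'$, and divide $D_\omega$, $g_\omega$ and all regularizers by $n$. Gradients in $x$ and the constants $\mu,L,\Delta,\beta$ are unchanged. Assumptions~\ref{as:model} and~\ref{as:rich} hold with $r=a+1$, $B=G\sqrt d$, $B'=0$, $\Omega=\sqrt2$ and the given $\delta$. The constant $C_0$ of Corollary~\ref{cor:rate}(i) depends on neither $d$ nor $N$. Choose $\delta$ with $C_0\sqrt\delta\le\eta$ and apply that corollary. \qed

\section{Proof of Theorem~\ref{thm:hard}}

Write images as $x=(z,u,v)\in\R^{n-2}\times\R\times\R$. The first mask observes $z$ and $u$, and the second observes only $u$. Put $L=1+\xi$, so that $\kappa=L/\xi$. The \emph{total loss} of a list of samples is the sum of their losses.

We use the hardness of Label Cover \cite{ALMSS,Raz}: for every $\gamma>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. Given a bipartite graph with edge set $E$ and no isolated vertices, and relations $C_e\subset\Sigma^2$, distinguish whether some labeling of the vertices satisfies all edges (YES) or every labeling satisfies at most $\gamma|E|$ of them (NO).

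\begin{lemma}\label{lem:anchor}
Fix $\sigma\in(0,1)$ and $C\ge1$. Given a list of samples with the first mask, called anchors, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item YES: There is a unit vector $\bar z$ with this property. Let $x_1,x_2,s_1,s_2$ have norm at most $C$, let the $z$-parts of $x_1,x_2$ lie in $[0,1]\bar z$, and let $\langle s_1-s_2,x_1-x_2\rangle\ge0$. Then some regularizer has $s_i\in\partial R(x_i)$ for $i=1,2$ and zero loss on the anchors.
\item NO: If a regularizer has total loss at most $C$ on the anchors, and $s\in\partial R(x)$ with $\|x\|,\|s\|\le C$, then the $z$-part of $x$ has norm at most $\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\gamma=\sigma^2/48$, $T=\lceil\gamma^{-1/2}\rceil$ and $H=\lfloor\sqrt{|E|}\rfloor$. Implied constants depend only on $\xi,\sigma,C$. We may assume that the instance, and hence $n$, is large.

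\emph{A polytope.} The vector $z$ has a coordinate $z_{i,l}$ for each vertex $i$ and label $l$, and a coordinate $z_{e,l,l'}$ for each edge $e=ij$ and pair $(l,l')\in C_e$. Let $\Pi$ be defined by
\[
z\ge0,\qquad z_{e,l,l'}\le Tz_{i,l},\qquad z_{e,l,l'}\le Tz_{j,l'},\qquad T\sum_lz_{i,l}\le1/H .
\]
A labeling that satisfies all edges gives a point of $\Pi$ with $|E|$ coordinates equal to $1/H$. Since $0\in\Pi$, in the YES case $\Pi$ contains $[0,1]\bar z$ for a unit vector $\bar z$.

In the NO case let $z\in\Pi$, and label the vertices independently, giving $i$ the label $l$ with probability at least $HTz_{i,l}$. Since $z_{e,l,l'}^2\le T^2z_{i,l}z_{j,l'}$, counting satisfied edges gives $\sum z_{e,l,l'}^2\le\gamma|E|/H^2\le4\gamma$. Also $\sum z_{i,l}^2\le2|E|/(HT)^2\le8\gamma$. Hence $\|z\|\le\sigma/2$ on $\Pi$.

\emph{The anchors.} Write the inequalities of $\Pi$ as $\langle a_p,z\rangle\le b_p$, with integer vectors $a_p$ and $1\le\|a_p\|_1=\mathcal O(1)$. Each is tight at a point $z_p'\in\Pi$ that is either the origin or has a single nonzero coordinate $1/(HT)$. Put $z_p=z_p'+\operatorname{sign}(a_p)/n$. Then $\|z_p\|\le2$, and
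\begin{equation}\label{eq:anchor}
\langle a_p,z_q-z_p\rangle\le0\ \text{ for all }p,q,\qquad\langle a_p,z-z_p\rangle\le-1/n\ \text{ for }z\in\Pi .
\end{equation}
For each $p$, include $n^2$ copies of the sample with ground truth $x_p^*=(z_p,0,0)$ and measurement $(Lz_p+n^2a_p,0)$. Its data term satisfies $-\nabla D_p(x_p^*)=(n^2a_p,0,0)$.

\emph{YES case.} Let $\bar x=(x_1+x_2)/2$ and $R_0(x)=\max_{i=1,2}\langle s_i,x-\bar x\rangle$. Then $s_i\in\partial R_0(x_i)$, and $R_0=\mathcal O(1)$ at $x_1$, $x_2$ and every $x_p^*$. Put
\[
R(x)=\max\Big\{R_0(x),\ \frac n2+n^2\max_p\langle a_p,z-z_p\rangle\Big\}.
\]
By \eqref{eq:anchor}, the second entry is at most $-n/2$ at $x_1$ and $x_2$, so $s_i\in\partial R(x_i)$. At $x_q^*$ it equals $n/2$, attained by $p=q$. So $-\nabla D_q(x_q^*)\in\partial R(x_q^*)$, and every anchor is reconstructed exactly.

\emph{NO case.} Because of the $n^2$ copies, anchor $p$ is reconstructed as $x_p^*+\mathcal O(1/n)$. At that point $R$ has the subgradient $(n^2a_p,0,0)+\mathcal O(1/n)$. Monotonicity of $\partial R$, applied to this pair and $(x,s)$, gives
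\[
\langle a_p,z\rangle\le\langle a_p,z_p\rangle+\mathcal O(1/n)=b_p+\mathcal O(1/n)\qquad\text{for all }p .
\]
Raise the negative coordinates of $z$ to zero. Then lower the vertex coordinates until the sum constraints hold, and finally lower the edge coordinates until the remaining constraints hold. This reaches $\Pi$ and moves each coordinate by $\mathcal O(1/n)$. So $\|z\|\le\sigma/2+\mathcal O(n^{-1/2})\le\sigma$.
\end{proof}

We add two samples to the anchors: sample 1 with the first mask and sample 2 with the second. In each part we find a constant gap in total loss, with $C$ a sufficiently large constant. The number of samples is polynomial, so the gap in average loss is inverse polynomial.

\begin{proof}[Proof of (i)]
Give the two samples the measurements $(0,2L)$ and $-2L$, and the ground truths $(0,-h,0)$ and $(0,h,0)$, where $h=1+4L/\epsilon$. Then $(D_1-D_2)(x)=\frac12\|z\|^2-4Lu$. Define
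\[
\Phi(x_1,x_2):=\epsilon g_1(x_1)+\epsilon g_2(x_2)+(D_1-D_2)(x_1)-(D_1-D_2)(x_2).
\]
Completing squares gives, for a constant $\Phi_0$,
\[
\Phi=\Phi_0+\tfrac{1+\epsilon}2\|z_1\|^2-\tfrac{1-\epsilon}2\|z_2\|^2+\tfrac\epsilon2\big[(u_1+1)^2+(u_2-1)^2+v_1^2+v_2^2\big].
\]

In the YES case take $x_1=(0,-1,0)$, $x_2=(\bar z,1,0)$, $s_1=-\nabla D_2(x_1)$ and $s_2=-\nabla D_1(x_2)$. Then $\langle s_1-s_2,x_1-x_2\rangle=3L\ge0$. The regularizer from Lemma~\ref{lem:anchor} reconstructs sample 1 as $x_2$ and sample 2 as $x_1$, and its inexact loss on the anchors is zero. Using $x=x_i$ in \eqref{eq:feps} for sample $i$, the values of $R$ cancel, and
\[
\epsilon\sum_\omega f^\epsilon_\omega(R)\le\Phi(x_1,x_2)=\Phi_0-\tfrac{1-\epsilon}2 .
\]

In the NO case, consider any $R$ with $\epsilon\sum_\omega f^\epsilon_\omega(R)\le\Phi_0$. By Lemma~\ref{lem:sandwich}, its total loss is at most $C$. The points $x_i=x_i^\epsilon(R)$ satisfy $g_i(x_i)\le f_i^\epsilon(R)$. So they and their subgradients $-\nabla(D_i+\epsilon g_i)(x_i)$ have norm at most $C$, and hence $\|z_2\|\le\sigma$. Since $V_1^0\le(D_1+R)(x_2)$ and $V_2^0\le(D_2+R)(x_1)$,
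\[
\epsilon\sum_\omega f^\epsilon_\omega(R)\ge\Phi(x_1,x_2)\ge\Phi_0-\tfrac{1-\epsilon}2\sigma^2 .
\]
Taking $\sigma=1/2$ separates the two cases.
\end{proof}

\begin{proof}[Proof of (ii)]
Give both samples zero measurements, and the ground truths $(0,0,1)$ and $(0,0,-1)$. For $s_i=-\nabla D_i(x_i)$, the inequality $\langle s_1-s_2,x_1-x_2\rangle\ge0$ reads
\begin{equation}\label{eq:mono}
\langle Lz_1-\xi z_2,z_1-z_2\rangle+L(u_1-u_2)^2+\xi(v_1-v_2)^2\le0 .
\end{equation}

In the NO case, consider any $R$ with total loss at most $1$. Its two reconstructions satisfy \eqref{eq:mono} and $\|z_1\|,\|z_2\|\le\sigma$. So $\xi(v_1-v_2)^2\le4L\sigma^2$. For $\sigma<\kappa^{-1/2}$, the total loss is therefore at least
\[
\tfrac12(1-v_1)^2+\tfrac12(1+v_2)^2\ge\tfrac14\big(2-(v_1-v_2)\big)^2\ge(1-\sigma\sqrt\kappa)^2 .
\]

For the YES case, consider the quadratic form $(La_1-\xi a_2)(a_1-a_2)$ on $\R^2$. Its smallest eigenvalue is
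\[
\frac{L+\xi}2-\sqrt{\frac{L^2+\xi^2}2}=-2\xi(\rho-1)<0 .
\]
The off-diagonal entry of its matrix is negative, so a corresponding unit eigenvector $(a_1,a_2)$ has positive entries. Put $v=(\rho-1)/\rho$ and $\lambda=\sqrt{2(\rho-1)}/\rho\le1$. The points
\[
x_1=(\lambda a_1\bar z,0,v),\qquad x_2=(\lambda a_2\bar z,0,-v)
\]
satisfy \eqref{eq:mono} with equality, since $2\xi(\rho-1)\lambda^2=4\xi v^2$. Lemma~\ref{lem:anchor} provides a regularizer with these reconstructions, and its total loss is $\lambda^2/2+(1-v)^2=1/\rho$.

The ratio between the two cases is at least $\rho(1-\sigma\sqrt\kappa)^2$, and $\sigma$ can be arbitrarily small. Finally, $\rho>(\sqrt2-1)\kappa/4>\kappa/10$.
\end{proof}

\end{document}
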